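# Penalized Function-on-Function Regression in the Subspace Generated by the Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Du, Wang and Ma (2018) compute a penalized estimator for function-on-function regression in a subspace spanned by kernel-smoothed responses and predictors. They rely on a Representer Theorem that places the exact minimizer there. We show that the minimizer generally lies outside this subspace, and we ask how well one can predict from inside it. We assume fully observed curves, a norm penalty, polynomial kernel and design spectra, and a fourth moment condition. We give a necessary and sufficient condition on the error covariance for the computed estimator to be consistent. For Gaussian data with any error covariance, we determine the best worst-case risk in the subspace, up to the usual minimax term and constant factors in the risk and the sample size. This risk does not tend to zero if the errors have finite rank, and it decays at best logarithmically if their spectrum decays geometrically. The exact minimizer keeps a polynomial rate in both cases. For Gaussian data with error covariance comparable to a power of the kernel, we obtain the order of the computed estimator's risk as a function of the smoothing parameter. Two sharp thresholds appear. As the errors become smoother, first the computed estimator and then the whole subspace cease to be rate-optimal.

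## 1 Introduction

Penalization in a reproducing kernel Hilbert space is a standard approach to functional linear regression. For a scalar response, Yuan and Cai (2010) reduced the problem to finite dimensions, and Cai and Yuan (2012) found the minimax prediction rate. Sun, Du, Wang and Ma (2018) extended this program to the centered model

$$Y_i(t)=\int_{I_x}\beta(t,s)X_i(s)\,ds+\epsilon_i(t),\qquad t\in I_y,\quad i=1,\dots,n. \tag{1}$$

Here $\beta$ belongs to $\mathcal H=\mathcal H_y\otimes\mathcal H_x$, whose factors have kernels $K_y$ and $K_x$. Their estimator is defined by minimizing

$$\frac1n\sum_{i=1}^n\Big\|Y_i-\int_{I_x}\beta(\cdot,s)X_i(s)\,ds\Big\|^2+\lambda J(\beta), \tag{2}$$

where $\|\cdot\|$ is the $L_2$ norm and $J$ is a roughness penalty.

Their Theorem 2.1 states that the minimizer is built from the smoothed responses $K_{1y}Y_i$, the smoothed predictors $K_{1x}X_j$, and the null spaces of the marginal penalties. Here $K_{1y}$ and $K_{1x}$ are the penalized parts of the kernels. Their algorithm minimizes (2) over the linear span of the products of these functions. We call this span the *response-generated subspace*. Its first factor is made from the noisy curves that are to be predicted, and two examples show that this matters.

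**Example 1.1 (Cubic splines without errors).** Take the cubic spline penalty on $[0,1]^2$, with $\beta(t,s)=t^2$ and $\epsilon_i=0$. Then $Y_i(t)=x_it^2$, where $x_i=\int X_i$. Every curve predicted from the subspace lies in the span of $1$, $t$ and $K_{1y}(t^2)$. The last function has fourth derivative $t^2-1/3$, so it is a polynomial of degree six. Hence $t^2$ is at some distance $d_0>0$ from this span.

Criterion (2) is therefore at least $d_0^2n^{-1}\sum_i x_i^2$ on the subspace, whereas it equals $4\lambda$ at $\beta$. For small $\lambda$ the minimizer is outside the subspace. Moreover, every estimator in the subspace has prediction risk at least $d_0^2\,\mathbb Ex_1^2$, for all $n$.

**Example 1.2 (Two error processes).** Let $\mathcal H_y$ be the Sobolev space $H^2[0,1]$, and let the data be Gaussian and satisfy the assumptions of Section 2. With Ornstein–Uhlenbeck errors, the estimator computed in the subspace attains the minimax rate. With errors that have a squared exponential covariance, every estimator in the subspace has worst-case risk at least of order $(\log n)^{-4}$. Both claims are justified in Section 4.

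Thus the estimator that is computed differs from the one whose rate was studied. This paper asks what can be achieved inside the subspace, and whether penalized least squares achieves it.

Existing theory concerns other estimators. Lian (2015) obtained the minimax rate without regularizing in $t$. Dette and Tang (2024) developed inference for a penalized estimator defined on the whole space. Wang, Zhao, Yu and Willett (2022) and Yan and Yao (2026) obtained minimax results for discretely observed curves. Their estimators are spanned by kernel sections at the observation points, which do not depend on the response values.

The closest technical work is on random subspaces. Halko, Martinsson and Tropp (2011), Dereziński, Liang, Liao and Mahoney (2020), and Hinrichs, Krieg, Novak, Prochno and Ullrich (2021) studied approximation from random directions. Yang, Pilanci and Wainwright (2017) showed that suitable sketches preserve the rate of kernel ridge regression. In those papers the random directions are drawn by the analyst. Brogat-Motte et al. (2022) and El Ahmad et al. (2024) gave upper bounds for projections onto subspaces spanned by the outputs themselves. In our problem the outputs first pass through the kernel, which changes their directions, and their distribution depends on the unknown $\beta$. To our knowledge the risk of this construction has not been studied.

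We obtain three main results under the assumptions of Section 2.

1. The computed estimator is consistent for every $\beta$ exactly when a null space determined by the error covariance lies in one eigenspace of $K_y$.
2. For Gaussian data with any error covariance, one explicit modulus bounds the best risk in the subspace from above and below.
3. For Gaussian data with error covariance comparable to a power of $K_y$, we find the exact order of the computed estimator's risk.

Section 2 compares the exact and the computed estimators. Section 3 states the risk bounds, Section 4 gives examples, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Penalized Least Squares in the Subspace

### 2.1 Setting

Unless stated otherwise, $J$ is the squared norm of $\mathcal H$. Write $K$ for the integral operator of $K_y$, and let $\|g\|_K=\|K^{-1/2}g\|$ be the norm of $\mathcal H_y$. Put $U_i=K_x^{1/2}X_i$ and $(g\otimes f)u=\langle f,u\rangle g$. Each $\beta\in\mathcal H$ corresponds to an operator $B$ with

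$$Y_i=BU_i+\epsilon_i,\qquad J(\beta)=J(B)=\|K^{-1/2}B\|_{\rm HS}^2 .$$

The predictors and errors are centered, square integrable and independent. Let $T=\mathbb E\,U\otimes U$, and let $\Sigma=\mathbb E\,\epsilon\otimes\epsilon$ have eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$. The excess prediction risk of an estimator $A$ is

$$\mathfrak R(A)=\|(A-B)T^{1/2}\|_{\rm HS}^2 .$$

We assume the following throughout.

**(A1)** $K$ and $K_x$ are injective. The eigenpairs $(\kappa_k,e_k)$ of $K$ and the nonzero eigenpairs $(\mu_j,f_j)$ of $T$ satisfy $\kappa_k\asymp k^{-2b}$ and $\mu_j\asymp j^{-2a}$, with $a,b>1/2$. The kernels are scaled so that $\kappa_1=\mu_1=1$.

**(A2)** There is a constant $c_4$ such that $\mathbb E\langle X,f\rangle^4\le c_4(\mathbb E\langle X,f\rangle^2)^2$ for all $f$, and the same inequality holds for $\epsilon$.

We say the data are *Gaussian* if both $X$ and $\epsilon$ are Gaussian. Asymptotic inequalities hold for all large $n$, with constants that do not depend on $n$ or $\lambda$.

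### 2.2 The Exact and the Computed Estimators

The response-generated subspace is

$$\mathcal S_n=\operatorname{span}\{KY_i\otimes U_j:\ i,j\le n\}.$$

Its elements have range in $V_n=\operatorname{span}\{KY_1,\dots,KY_n\}$. Let $\hat B$ minimize (2) over $\mathcal H$, and let $\tilde B$ minimize it over $\mathcal S_n$.

Let $(\hat\mu_j,\hat f_j)$ be the nonzero eigenpairs of $\hat T=n^{-1}\sum_iU_i\otimes U_i$, and put $Z_j=(n\hat\mu_j)^{-1}\sum_i\langle U_i,\hat f_j\rangle Y_i$. Let $Q$ be the orthogonal projection onto $\operatorname{span}\{K^{1/2}Y_i\}$, and put $K_V=K^{1/2}QK^{1/2}$.

**Theorem 2.1.** *For every $\lambda>0$,*

$$\hat B=\sum_j\{K(K+\lambda/\hat\mu_j)^{-1}Z_j\}\otimes\hat f_j,\qquad \tilde B=\sum_j\{K_V(K_V+\lambda/\hat\mu_j)^{-1}Z_j\}\otimes\hat f_j. \tag{3}$$

*If the errors are Gaussian and $\Sigma$ is injective, then $\hat B\notin\mathcal S_n$ almost surely on the event $\hat T\neq0$.*

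The first formula is the familiar solution for a separable operator-valued kernel (see Kadri et al., 2016). The second shows that the algorithm replaces $K$ by its Nyström approximation $K_V$, with the responses as test vectors.

## 3 Mean Prediction Risk

Put $\gamma=2a/(2a+1)$. For every $\Sigma$, the exact minimizer with $\lambda=n^{-\gamma}$ has risk $O(n^{-\gamma})$ uniformly over $J(B)\le1$; see (9). This is the rate of Lian (2015), and it is our benchmark.

### 3.1 Consistency

**Theorem 3.1.** *Let $\lambda\to0$ and $n\lambda^{1/(2a)}\to\infty$. Then $\mathfrak R(\tilde B)\to0$ in probability for every $\beta\in\mathcal H$ if and only if $\ker(\Sigma K)$ is contained in a single eigenspace of $K$.*

*If this condition fails, there are $\beta\in\mathcal H$ and $c>0$ such that, almost surely, $\mathfrak R(A)\ge c$ for all $n$ and all $A\in\mathcal S_n$.*

The errors must therefore supply nearly all directions. They may miss one eigenspace, because $K$ does not turn a signal lying in it.

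### 3.2 The Best Risk in the Subspace

Define

$$\mathcal M_n=\inf_A\ \sup_{J(B)\le1}\mathbb E\,\mathfrak R(A),$$

where $A$ ranges over all estimators with values in $\mathcal S_n$. This covers every way of choosing the coefficients, including generalized cross-validation.

For a positive operator $M$, let $\operatorname{tail}_m(M)$ be the sum of its eigenvalues after the $m$ largest. Set

$$\tau_m=\frac{\operatorname{tail}_m(K\Sigma K)+\mu_m\kappa_m^3}{m},\qquad \delta(\phi)=\min_{\theta\in\mathbb R}\|K^{1/2}(\phi-\theta K\phi)\|,$$

$$D(\tau)=\sup_{\phi\ne0}\frac{\delta(\phi)^2}{\|\phi\|^2+\tau^{-1}\|\Sigma^{1/2}K\phi\|^2}.$$

**Theorem 3.2.** *There is $c_1>0$, depending only on $c_4$, such that the following hold.*

*(i) $\mathcal M_n\lesssim n^{-\gamma}+D(\tau_{\lfloor c_1n\rfloor})$. This bound holds for the estimator obtained by projecting $\hat B$, with $\lambda=n^{-\gamma}$, onto $V_n$ in $L_2(I_y)$.*

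*(ii) For Gaussian data with any $\Sigma$, $\mathcal M_n\gtrsim D(\tau_{2n+2})$.*

*(iii) For Gaussian data with $\operatorname{ran}(\Sigma^{1/2})\cap\mathcal H_y\neq\{0\}$, every estimator has worst-case risk $\gtrsim n^{-\gamma}$. In this case $\mathcal M_n\asymp n^{-\gamma}$ if and only if $D(\tau_n)=O(n^{-\gamma})$.*

The quantity $\tau_n$ is the smallest variance that $n$ smoothed responses are sure to resolve. Its second term arises because the signal alone can use up all $n$ directions. The modulus $D$ looks for a direction $\phi$ in which the smoothed errors fall below that level. The number $\delta(\phi)$ is the largest component along $\phi$ that a function with $\|g\|_K\le1$ can have while $Kg$ has none.

The lower bound has a consequence that involves only eigenvalues.

**Corollary 3.1.** *For Gaussian data, $\mathcal M_n\gtrsim\kappa_\ell$ for every $\ell\ge1$ such that*

$$\kappa_\ell^2\sigma_{\ell+1}\le n^{-(2a+6b+1)}.$$

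*In particular, $\mathcal M_n\gtrsim1$ if $\Sigma$ has finite rank, and $\mathcal M_n\gtrsim(\log n)^{-2b}$ if $\sigma_k\le Ce^{-ck}$.*

*The same bounds hold when the penalty has a finite-dimensional null space. In that case $V_n=\mathcal H_{0y}+\operatorname{span}\{K_{1y}Y_i\}$, where $\mathcal H_{0y}$ is the marginal null space, and $\kappa_k\asymp k^{-2b}$ are the nonzero eigenvalues of $K_{1y}$.*

### 3.3 The Risk of the Computed Estimator

We say the errors have *order* $\nu$ if $\Sigma\succeq cK^\nu$ and $\sigma_k\le C\kappa_k^\nu$ for some $c,C>0$. The operators $\Sigma$ and $K$ need not commute. Write

$$R(\lambda)=\sup_{J(B)\le1}\mathbb E\,\mathfrak R(\tilde B),\qquad p=2a+4b+1,\qquad \rho(\lambda)=\Big(\frac{\lambda+n^{-2b}}{n^{p}}\Big)^{1/(2+\nu)}.$$

**Theorem 3.3.** *Suppose the data are Gaussian and the errors have order $\nu$. There is $C_0>0$ such that, uniformly in $C_0n^{-2a}\le\lambda\le1$,*

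$$R(\lambda)\asymp\lambda+\frac1{n\lambda^{1/(2a)}}+\rho(\lambda). \tag{4}$$

*For $0<\lambda<C_0n^{-2a}$ we have $R(\lambda)\gtrsim1$. The upper bound in (4) holds without Gaussianity.*

The first two terms are the usual bias and variance. The third is the cost of the subspace, and it can be reduced by undersmoothing.

**Corollary 3.2.** *Under the assumptions of Theorem 3.3,*

$$\mathcal M_n\asymp n^{-\gamma}+n^{-\frac{p+2b}{2+\nu}},\qquad \inf_{0<\lambda\le1}R(\lambda)\asymp n^{-\gamma}+n^{-\frac{p+2b}{2+\nu}}+n^{-\frac{p+2a}{2+\nu+2a}}.$$

*Hence the computed estimator can be tuned to the minimax rate exactly when $\nu\le\nu_1$, and the subspace contains a rate-optimal estimator exactly when $\nu\le\nu_2$, where*

$$\nu_1=\frac p\gamma-1\ <\ \nu_2=\frac{p+2b}\gamma-2 .$$

*If $\nu<\nu_1$, $\lambda=n^{-\gamma}$ and $J(B)\le1$, then also $\|(\tilde B-\hat B)T^{1/2}\|_{\rm HS}^2=o_P(n^{-\gamma})$.*

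Below the first threshold, the Representer Theorem of Sun et al. is thus true in an asymptotic sense. Between the thresholds, the subspace is adequate but no deterministic choice of $\lambda\in(0,1]$ makes penalized least squares rate-optimal in it.

## 4 Examples

**Matérn errors.** Let $\mathcal H_y=H^b[0,1]$, and let the error covariance have reproducing kernel Hilbert space $H^s[0,1]$, with $1/2<s\le b$. Ornstein–Uhlenbeck errors correspond to $s=1$. By interpolation, $K^{s/b}$ has the same space, so the errors have order $\nu=s/b\le1<\nu_1$. The computed estimator is rate-optimal.

**Squared exponential errors.** The eigenvalues of this covariance on an interval decay at least geometrically (Little and Reade, 1984). Corollary 3.1 then gives $\mathcal M_n\gtrsim(\log n)^{-2b}$ for Gaussian data. For cubic splines, $b=2$.

**Decreasing errors.** Take Gaussian data with $a=3$, $b=2$ and $\Sigma=K^\nu$, $\nu>1/4$. Increasing $\nu$ never increases the error variance in any direction. Table 1 shows that it eventually slows the rates.

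*Table 1. Exponents $x$ in the worst-case rate $n^{-x}$.*

| Order $\nu$ | Exact minimizer | Best in the subspace | Computed, best $\lambda$ |
|---|---|---|---|
| $\nu\le33/2$ | $6/7$ | $6/7$ | $6/7$ |
| $33/2<\nu\le121/6$ | $6/7$ | $6/7$ | $21/(8+\nu)$ |
| $121/6<\nu\le55$ | $6/7$ | $19/(2+\nu)$ | $21/(8+\nu)$ |
| $\nu>55$ | $6/7$ | $19/(2+\nu)$ | $19/(2+\nu)$ |

## 5 Conclusion

The response-generated subspace generally misses the penalized least squares solution, and it relies on the errors to provide its directions. For errors of moderate order this costs nothing asymptotically. For finite-rank or very smooth errors the worst-case loss is severe. The first formula in (3) avoids the problem.

Our results concern fully observed curves. If the curves are reduced to at most $n$ knots and the response vectors have full rank, then $V_n$ becomes the span of the kernel sections at the knots, and nothing is lost. The dense simulations of Sun et al. use 30 curves and 20 time points, which may explain why no loss appeared there. The intermediate case, with more knots than curves, remains to be studied, as does the analogue of Theorem 3.3 for a data-driven $\lambda$.

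## Supplementary Material

We use the notation

$$\hat E=\frac1n\sum_i\epsilon_i\otimes U_i,\qquad |A|_\lambda^2=\|A\hat T^{1/2}\|_{\rm HS}^2+\lambda J(A),\qquad N(\lambda)=\operatorname{tr}T(T+\lambda)^{-1}.$$

By (A1), $N(\lambda)\lesssim\lambda^{-1/(2a)}$ and $\|A\|_{\rm HS}^2\le J(A)$. Put $g_j=Bf_j$, so that $\sum_j\|g_j\|_K^2\le J(B)$. Let $\Gamma=BTB^*+\Sigma$ be the covariance of $Y$, and let $\mathcal V_n$ be the set of operators with range in $V_n$.

For $\lambda\ge0$ define

$$W=(I+\lambda K^{-1})^{1/2},\qquad K_\lambda=WK=(K^2+\lambda K)^{1/2},$$

$$\tau_m(\lambda)=m^{-1}\{\operatorname{tail}_m(K_\lambda\Sigma K_\lambda)+\mu_m\kappa_m^2(\kappa_m+\lambda)\}.$$

Then $\tau_m(0)=\tau_m$ and $\|Wg\|^2=\|g\|^2+\lambda\|g\|_K^2$ on $\mathcal H_y$. If $P_\lambda^\perp$ projects onto the orthogonal complement of $\operatorname{span}\{K_\lambda Y_i\}$, then

$$\min_{v\in V_n}\|W(g-v)\|=\|P_\lambda^\perp Wg\|. \tag{5}$$

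Suppose $\delta(\phi)>0$. Let $h=K^{1/2}(\phi-\theta K\phi)$ at the minimizing $\theta$, so that $h\perp K^{3/2}\phi$. Then $g_\phi=K^{1/2}h/\|h\|$ satisfies

$$\|g_\phi\|_K=1,\qquad\langle g_\phi,K\phi\rangle=0,\qquad\langle g_\phi,\phi\rangle=\delta(\phi). \tag{6}$$

### S.1 Proof of Theorem 2.1

Up to a constant, (2) equals

$$\sum_j\big\{\hat\mu_j\|Z_j-A\hat f_j\|^2+\lambda\|A\hat f_j\|_K^2\big\}$$

plus the penalty of $A$ on $\{U_1,\dots,U_n\}^\perp$. The minimizers over $\mathcal H$ and over $\mathcal V_n$ therefore vanish on that complement. In particular, $\tilde B$ is also the minimizer over $\mathcal V_n$.

Each summand is a ridge problem. Writing $A\hat f_j=K^{1/2}w$ gives the first formula in (3), and writing $A\hat f_j=K^{1/2}Qw$ gives the second.

For the last claim, condition on the predictors. Apply an orthogonal transformation to the sample to obtain independent Gaussian curves $Y_1',\dots,Y_n'$, with $Y'_1$ proportional to $Z_1$. If $\hat B\in\mathcal S_n$, then $(K+\lambda/\hat\mu_1)^{-1}Y_1'$ lies in $\operatorname{span}\{Y_i'\}$.

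Choose indices $k_0,\dots,k_n$ with $\kappa_{k_0}\ne\kappa_{k_1}$. Form the determinant of the corresponding coordinates of $(K+\lambda/\hat\mu_1)^{-1}Y_1',Y_1',\dots,Y_n'$. It is a polynomial in variables that have a joint density. It is nonzero at $Y_1'=e_{k_0}+e_{k_1}$ and $Y_i'=e_{k_i}$, $i\ge2$. So it is almost surely nonzero. ∎

### S.2 Two Lemmas on Random Spans

We include proofs of two tools in the form we need. The first follows the method of Koltchinskii and Mendelson (2015).

**Lemma S.1.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. with trace class second moment operator $M$ and empirical version $\hat M$. Suppose $\mathbb E\langle\xi,\phi\rangle^4\le L\langle\phi,M\phi\rangle^2$ for all $\phi$. There is $c_0=c_0(L)>0$ such that, if $\operatorname{tr}M(M+\tau)^{-1}\le c_0n$, then $M\preceq2\hat M+\tau$ with probability at least $1-e^{-c_0n}$.*

*Proof.* By homogeneity, it suffices to show that $\langle\phi,\hat M\phi\rangle\ge1/2$ on

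$$\mathcal F=\{\phi:\langle\phi,M\phi\rangle=1,\ \tau\|\phi\|^2\le1\}.$$

Let $\chi(x)=\min(x^2,L)$. Since $x^2-\chi(x)\le x^4/(4L)$, we have $\mathbb E\chi(\langle\xi,\phi\rangle)\ge3/4$ on $\mathcal F$.

The function $\chi$ is $2\sqrt L$-Lipschitz, and $\|(M+\tau)^{1/2}\phi\|^2\le2$ on $\mathcal F$. Symmetrization and contraction give

$$\mathbb E\sup_{\mathcal F}\Big\{\mathbb E\chi(\langle\xi,\phi\rangle)-\frac1n\sum_i\chi(\langle\xi_i,\phi\rangle)\Big\}\le4\Big\{\frac{2L\operatorname{tr}M(M+\tau)^{-1}}n\Big\}^{1/2}.$$

This is at most $1/8$ for small $c_0$. By the bounded differences inequality, the supremum exceeds $1/4$ with probability at most $e^{-n/(32L^2)}$. ∎

The second is a coarse one-sided version of the resolvent approximation of Dereziński et al. (2020). Its proof removes one coordinate, as in Bartlett, Long, Lugosi and Tsigler (2020), and uses a convexity comparison in the spirit of Tropp and Webber (2023).

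**Lemma S.2.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. $N(0,M)$, and let $P^\perp$ project onto the orthogonal complement of their span. If the eigenvalues $s_k$ of $M$ satisfy $\sum_k\min(1,s_k/\tau)\ge2n+2$, then $\mathbb EP^\perp\succeq(I+M/\tau)^{-1}$.*

*Proof.* Work in an eigenbasis of $M$. The $k$th coordinates of the sample form the vector $\sqrt{s_k}z_k$, with independent $z_k\sim N(0,I_n)$. By sign symmetry, $\mathbb EP^\perp$ is diagonal. With $G_k=\sum_{l\ne k}s_lz_lz_l^\top$, the Sherman–Morrison formula and Jensen's inequality give

$$\mathbb EP^\perp_{kk}=\mathbb E\frac1{1+s_kz_k^\top G_k^{-1}z_k}\ge\frac1{1+s_k\mathbb E\operatorname{tr}G_k^{-1}}.$$

Lay half-open intervals of lengths $\min(1,s_l/\tau)$, $l\neq k$, end to end from zero. Let $\mathcal I$ index those hit by $u,u+1,\dots,u+2n$, where $u$ is uniform on $(0,1)$. Then $|\mathcal I|=2n+1$ and $\mathbb P(l\in\mathcal I)\le s_l/\tau$. Hence

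$$G_k\succeq\tau\,\mathbb E_u\sum_{l\in\mathcal I}z_lz_l^\top.$$

The trace of the inverse is convex and decreasing. For an $n\times n$ standard Wishart matrix with $2n+1$ degrees of freedom, its mean is $1$. So $\mathbb E\operatorname{tr}G_k^{-1}\le1/\tau$. ∎

### S.3 Basic Bounds

By (A2) and Minkowski's inequality, $Y$ satisfies the fourth moment condition with $L=4c_4$. Fix the corresponding $c_0$, and put $c_1=c_0/4$ and $m=\lfloor c_1n\rfloor$. Choose $C_0$ so that $N(\lambda)\le c_0n$ for $\lambda\ge C_0n^{-2a}$. For such $\lambda$, the event

$$\Omega_1(\lambda)=\{T\preceq2\hat T+\lambda\}$$

has probability at least $1-e^{-c_0n}$. On it, $\|AT^{1/2}\|_{\rm HS}^2\le2|A|_\lambda^2$ for all $A$.

Now let $J(B)\le1$, $\lambda\ge0$ and $M=K_\lambda\Gamma K_\lambda$. Project out the top $m$ eigenvectors of $K_\lambda\Sigma K_\lambda$, the vectors $e_1,\dots,e_m$, and $K_\lambda g_1,\dots,K_\lambda g_m$. This shows that $\operatorname{tail}_{3m}(M)\le m\tau_m(\lambda)$, and hence $\operatorname{tr}M(M+\tau_m(\lambda))^{-1}\le4m$.

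By Lemma S.1, there is an event $\Omega_2(\lambda)$, of probability at least $1-e^{-c_0n}$, on which every unit vector $\phi\in\operatorname{ran}P_\lambda^\perp$ satisfies

$$\|\Sigma^{1/2}K_\lambda\phi\|^2+\sum_j\mu_j\langle g_j,K_\lambda\phi\rangle^2\le\tau_m(\lambda). \tag{7}$$

For $\lambda>0$ and any $\beta\in\mathcal H$, the normal equations give

$$|\hat B-B|_\lambda\le\{\lambda J(B)\}^{1/2}+\|\hat E(\hat T+\lambda)^{-1/2}\|_{\rm HS}.$$

Given the predictors, the last term has mean square $n^{-1}\operatorname{tr}\Sigma\cdot\operatorname{tr}\hat T(\hat T+\lambda)^{-1}$, which is concave in $\hat T$. Also, $\tilde B$ is the $|\cdot|_\lambda$-projection of $\hat B$ onto $\mathcal V_n$. Therefore

$$\begin{gathered}\mathbb E|\hat B-B|_\lambda^2\le2\lambda J(B)+2\operatorname{tr}\Sigma\cdot N(\lambda)/n,\\ |\tilde B-B|_\lambda\le|\hat B-B|_\lambda+\inf_{A\in\mathcal V_n}|A-B|_\lambda.\end{gathered} \tag{8}$$

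Both $\hat B$ and $\tilde B$ satisfy $\lambda J\le n^{-1}\sum_i\|Y_i\|^2$, and $\mathbb E\|Y\|^4\le4c_4(\operatorname{tr}\Gamma)^2$. For $J(B)\le1$ and $C_0n^{-2a}\le\lambda\le1$, the complements of $\Omega_1$ and $\Omega_2$ thus contribute $O(\lambda^{-1}e^{-c_0n/2})=O(1/n)$ to either expected risk. In particular,

$$\sup_{J(B)\le1}\mathbb E\,\mathfrak R(\hat B)\lesssim\lambda+n^{-1}\lambda^{-1/(2a)}. \tag{9}$$

### S.4 Proof of Theorem 3.1

Suppose $\ker(\Sigma K)$ lies in one eigenspace. Almost surely, the closed span of $Y_1,Y_2,\dots$ is $(\ker\Gamma)^\perp$. So if $\phi\perp\bigcup_nV_n$, then $\Sigma K\phi=0$ and $\langle g_j,K\phi\rangle=0$ for all $j$. The first equation makes $K\phi$ a positive multiple of $\phi$, and the second then gives $\phi\perp g_j$. Hence every $g_j$ is in the $L_2$ closure of $\bigcup_nV_n$.

Given $\eta>0$, we can therefore choose a finite sum $A=\sum_jv_j\otimes f_j$, with $v_j\in\bigcup_nV_n$, such that $\mathfrak R(A)\le\eta$. This $A$ belongs to $\mathcal V_n$ for all large $n$. Since $\hat T\to T$ almost surely and $\lambda\to0$, we have $\limsup_n|A-B|_\lambda^2\le\eta$. Consistency follows from (8) and $\Omega_1(\lambda)$.

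If the condition fails, $\ker(\Sigma K)$ contains a unit vector $\phi$ that is not an eigenfunction, so $\delta(\phi)>0$. Take $B=g_\phi\otimes f_1$. By (6), $\phi\perp KY_i$ for all $i$, almost surely. Every $A\in\mathcal V_n$ then satisfies

$$\mathfrak R(A)\ge\|Af_1-g_\phi\|^2\ge\delta(\phi)^2.\qquad∎$$

### S.5 Proofs of Theorem 3.2 and Corollary 3.1

**Part (i).** Let $A=(I-P_0^\perp)\hat B$, which belongs to $\mathcal S_n$. Then

$$\mathfrak R(A)\le\mathfrak R(\hat B)+\sum_j\mu_j\|P_0^\perp g_j\|^2.$$

The first term is handled by (9). The sum is always at most $1$, so we may work on $\Omega_2(0)$.

Fix $j$ with $P_0^\perp g_j\ne0$, and let $\phi=P_0^\perp g_j/\|P_0^\perp g_j\|$. Then $\|P_0^\perp g_j\|=\langle g_j,\phi\rangle$. By (7),

$$\delta(\phi)^2\le2D(\tau_m),\qquad\mu_j\langle g_j,K\phi\rangle^2\le\tau_m.$$

If $\langle\phi,K\phi\rangle\le1/n$, then $\langle g_j,\phi\rangle^2\le\|g_j\|_K^2/n$. Otherwise, Chebyshev's association inequality shows that the minimizer in $\delta(\phi)$ satisfies

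$$0\le\theta=\frac{\langle\phi,K^2\phi\rangle}{\langle\phi,K^3\phi\rangle}\le\frac1{\langle\phi,K\phi\rangle}<n.$$

In that case $\langle g_j,\phi\rangle\le\|g_j\|_K\,\delta(\phi)+n|\langle g_j,K\phi\rangle|$. In both cases,

$$\mu_j\|P_0^\perp g_j\|^2\le\|g_j\|_K^2\{4D(\tau_m)+1/n\}+2n^2\tau_m.$$

Since $b>1/2$, we have $\tau_m\lesssim\kappa_m^2/m\lesssim n^{-3}$. Sum over $j\le j_n=\lceil n^{1/(2a+1)}\rceil$, and bound the remaining terms by $\mu_{j_n}$. The total is $O\{D(\tau_m)+n^{-\gamma}\}$. ∎

The lower bounds rest on the next proposition. One component of $B$ is hidden from the subspace, while $2n+2$ weak components use up the available directions.

**Proposition S.3.** *Let the data be Gaussian, $\lambda\ge0$, $r=2n+2$ and $\delta(\phi)>0$. There is $B$ with $J(B)\le1$ and $\|BT^{1/2}\|_{\rm HS}^2\le\|g_\phi\|^2+\mu_n\kappa_n$ such that every estimator $A$ with values in $\mathcal V_n$ satisfies*

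$$\mathbb E\{\mathfrak R(A)+\lambda J(A-B)\}\gtrsim\frac{\delta(\phi)^2}{\|\phi\|^2+\|\Sigma^{1/2}K\phi\|^2/\tau_r(\lambda)}.$$

*Proof.* Put

$$\tau'=\frac{\operatorname{tail}_r(K_\lambda\Sigma K_\lambda)}r,\qquad\tau''=\frac{\mu_{r+1}\kappa_{r+1}^2(\kappa_{r+1}+\lambda)}{2r},\qquad\tau=\max(\tau',\tau'').$$

Then $\tau\gtrsim\tau_r(\lambda)$. With $g=g_\phi/\sqrt2$, take

$$B=g\otimes f_1+\sum_{k=2}^{r+1}\alpha_k\,e_k\otimes f_k,\qquad\alpha_k^2=\frac{\tau''}{\mu_k\kappa_k(\kappa_k+\lambda)}.$$

We have $\sum_k\alpha_k^2/\kappa_k\le1/2$ and $\sum_k\mu_k\alpha_k^2\le\mu_{r+1}\kappa_{r+1}/2$. This gives the two stated bounds on $B$.

The vectors $K_\lambda Y_i$ are Gaussian with covariance

$$M=K_\lambda\Sigma K_\lambda+K_\lambda g\otimes K_\lambda g+\tau''\sum_{k=2}^{r+1}e_k\otimes e_k.$$

We check the hypothesis of Lemma S.2. If $\tau=\tau''$, then $M$ has $r$ eigenvalues at least $\tau$. If $\tau=\tau'$, then either $K_\lambda\Sigma K_\lambda$ has $r$ eigenvalues at least $\tau$, or those after the $r$th are below $\tau$ and sum to $r\tau$. In each case the hypothesis holds.

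By (5),

$$\mathfrak R(A)+\lambda J(A-B)\ge\|W(Af_1-g)\|^2\ge\|P_\lambda^\perp Wg\|^2.$$

Lemma S.2 and the Cauchy–Schwarz inequality give, for any $\psi\neq0$,

$$\mathbb E\|P_\lambda^\perp Wg\|^2\ge\langle Wg,(I+M/\tau)^{-1}Wg\rangle\ge\frac{\langle Wg,\psi\rangle^2}{\|\psi\|^2+\langle\psi,M\psi\rangle/\tau}.$$

Take $\psi=W^{-1}\phi$, so that $\|\psi\|\le\|\phi\|$ and $K_\lambda\psi=K\phi$. By (6), the numerator is $\delta(\phi)^2/2$, and $\langle\psi,M\psi\rangle\le\|\Sigma^{1/2}K\phi\|^2+\tau\|\phi\|^2$. ∎

**Part (ii).** Apply Proposition S.3 with $\lambda=0$ and take the supremum over $\phi$. ∎

**Part (iii).** Choose $g=\Sigma^{1/2}h$ with $\|g\|_K=1$. For a small fixed $\eta>0$, consider

$$B_\omega=\eta j_n^{-1/2}\sum_{j_n<j\le2j_n}\omega_j\,g\otimes f_j,\qquad\omega_j=\pm1.$$

Neighboring hypotheses have Kullback–Leibler divergence at most $2n\eta^2\|h\|^2\mu_{j_n}/j_n=O(\eta^2)$. Assouad's lemma gives a risk of order at least $\mu_{2j_n}\asymp n^{-\gamma}$. The equivalence follows from (i) and (ii), because $D(\tau_m)$ is nonincreasing in $m$. ∎

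**Lemma S.4.** *For each $\ell\ge1$ there is a unit vector $\phi\in\operatorname{span}\{e_k:k\ge\ell\}$ with $\|\Sigma^{1/2}K\phi\|^2\le\kappa_\ell^2\sigma_{\ell+1}$ and $\delta(\phi)^2\gtrsim\kappa_\ell$. Moreover, $\|g_\phi\|^2\le\kappa_\ell$.*

*Proof.* Fix an integer $q\ge3$ such that $\kappa_{q\ell}\le\kappa_{2\ell}/4$ for all $\ell$. By counting dimensions, choose unit vectors

$$\phi_1\in\operatorname{span}\{e_k:\ell\le k\le2\ell\},\qquad\phi_2\in\operatorname{span}\{e_k:q\ell\le k\le(q+1)\ell\}$$

such that $K\phi_1$ and $K\phi_2$ are orthogonal to the top $\ell$ eigenfunctions of $\Sigma$. Put $\phi=(\phi_1+\phi_2)/\sqrt2$. The first bound follows from $\|K\phi\|\le\kappa_\ell$.

If $\theta\le2/\kappa_{2\ell}$, then $1-\theta\kappa_k\ge1/2$ on the second block. Otherwise $\theta\kappa_k-1\ge1$ on the first block. So $\delta(\phi)^2\ge\kappa_{(q+1)\ell}/8$. Finally, $g_\phi$ involves only indices $k\ge\ell$ and has $\|g_\phi\|_K=1$. ∎

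**Corollary 3.1.** Since $\tau_{2n+2}\gtrsim n^{-(2a+6b+1)}$, the bound follows from Lemma S.4 and part (ii).

For a null space of dimension $N_y$, repeat the argument with $K=K_{1y}$ and $\lambda=0$. Lengthen both blocks in Lemma S.4 by $N_y$ terms, increasing $q$ if needed, so that also $\phi\perp\mathcal H_{0y}$. In Proposition S.3 take $r=2n+2+N_y$ and $\tau=\tau''$. Apply Lemma S.2 to the $L_2$ projections of the $KY_i$ onto $\mathcal H_{0y}^\perp$. Their covariance still has $2n+2$ eigenvalues at least $\tau$. The projection changes neither the distance from $g$ to $V_n$ nor any inner product with $\phi$, so the rest of the proof is unchanged. ∎

### S.6 Proofs of Theorem 3.3 and Corollary 3.2

**Upper bound.** Since $\Sigma\succeq cK^\nu$ has finite trace, $2b\nu>1$. Project out $e_k$ and $K_\lambda u_k$ for $k\le m/2$, where $u_k$ are the eigenfunctions of $\Sigma$. This gives

$$\operatorname{tail}_m(K_\lambda\Sigma K_\lambda)\lesssim m\,\kappa_m^{1+\nu}(\kappa_m+\lambda).$$

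Hence $d=\{\tau_m(\lambda)/c\}^{1/(2+\nu)}$ satisfies

$$d\lesssim\{\kappa_n^{1+\nu}(\kappa_n+\lambda)\}^{1/(2+\nu)}+\rho(\lambda)\lesssim\lambda+\frac1n+\rho(\lambda). \tag{10}$$

On $\Omega_2(\lambda)$, inequality (7) gives $\langle\phi,K^{2+\nu}\phi\rangle\le d^{2+\nu}$ for unit $\phi\in\operatorname{ran}P_\lambda^\perp$. By Jensen's inequality, $\langle\phi,K\phi\rangle\le d$ and $\langle\phi,K^2\phi\rangle\le d^2$. Therefore, in operator norm,

$$\|P_\lambda^\perp WK^{1/2}\|^2\le d+\lambda,\qquad\|P_\lambda^\perp WK\|^2\le d^2+\lambda d. \tag{11}$$

For any $A'$ with $J(A')<\infty$, composing $A'$ with the linear projection that attains (5) gives

$$\inf_{A\in\mathcal V_n}|A-A'|_\lambda^2\le(1+\operatorname{tr}\hat T)\,\|P_\lambda^\perp WA'\|_{\rm HS}^2. \tag{12}$$

For $A'=B$, the right side is at most $(1+\operatorname{tr}\hat T)(d+\lambda)$. Together with (8), (10) and the bound off $\Omega_1\cap\Omega_2$, this proves the upper bound in (4).

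**Lower bound.** Write $R=R(\lambda)$. We treat the three terms in turn.

*Step 1: the variance term.* Take $B=0$. Almost surely $\hat T$ has rank $n$. Given the predictors, the curves $\zeta_j=(n\hat\mu_j)^{1/2}Z_j$ are i.i.d. $N(0,\Sigma)$ and have the same span as the $Y_i$.

Changing the sign of one $\zeta_j$ leaves $K_V$ unchanged. So the cross terms between the summands of $\tilde B$ in (3) have mean zero. Also $K_V\zeta_j=K\zeta_j$ and $\|K_V\|\le1$, so

$$\|K_V(K_V+\lambda/\hat\mu_j)^{-1}\zeta_j\|\ge\frac{\|K\zeta_j\|}{1+\lambda/\hat\mu_j}.$$

It follows that

$$R\ge\frac{\operatorname{tr}(K\Sigma K)}n\,\mathbb E\operatorname{tr}\{T\hat T(\hat T+\lambda)^{-2}\}\ge\frac{\operatorname{tr}(K\Sigma K)}n\sum_j\big\{\mathbb E\langle f_j,\hat T(\hat T+\lambda)^{-1}f_j\rangle\big\}^2.$$

The last step uses the Cauchy–Schwarz inequality and $\mathbb E\langle f_j,\hat Tf_j\rangle=\mu_j$.

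Let $\lambda'=\max(\lambda,C_0n^{-2a})$. On $\Omega_1(\lambda')$,

$$\hat T(\hat T+\lambda)^{-1}\succeq I-2\lambda'(T+\lambda')^{-1}.$$

So each $j$ with $\mu_j\ge3\lambda'$ contributes at least $1/16$ to the sum. Between $\lambda=1/3$ and $\lambda=1$ the sum changes by a factor of at most $9$. Hence

$$R\gtrsim\min\{1,\ n^{-1}\lambda^{-1/(2a)}\},\qquad0<\lambda\le1.$$

From now on let $\lambda\ge C_0n^{-2a}$. Then $R\gtrsim N(\lambda)/n$ and $R\gtrsim1/n$.

*Step 2: the size of the penalty.* Fix $B$ with $J(B)\le1$. Put

$$\Delta=\tilde B-B,\qquad S=\|BT^{1/2}\|_{\rm HS},\qquad H=\mathbb E\{\mathfrak R(\tilde B)+\lambda J(\Delta)\}<\infty.$$

Test the normal equations for $\tilde B$ against $\tilde B$ itself. With Hilbert–Schmidt inner products and $\Xi=\hat E-B(\hat T-T)$, this gives

$$\lambda J(\tilde B)=\langle\hat E-\Delta\hat T,\tilde B\rangle\le\langle\hat E,B\rangle-\langle\Delta,BT\rangle+\langle\Delta,\Xi\rangle.$$

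The first term on the right has mean zero. By (A2),

$$\mathbb E\|\Xi(T+\lambda)^{-1/2}\|_{\rm HS}^2\lesssim N(\lambda)/n\lesssim R.$$

Also $\mathbb E\|\Delta(T+\lambda)^{1/2}\|_{\rm HS}^2\le H$. Combining these bounds, and then using $J(\Delta)\le2J(\tilde B)+2$, we obtain

$$\lambda\,\mathbb EJ(\tilde B)\le S\sqrt R+C\sqrt{HR},\qquad H\lesssim R+\lambda+S\sqrt R. \tag{13}$$

*Step 3: the bias term.* Take $B=\kappa_k^{1/2}e_k\otimes f_1$ with $\kappa_k\asymp\lambda$, so that $S^2\asymp\lambda$. Suppose $R\le\eta\lambda$ for a small constant $\eta$. Then (13) gives $H\lesssim\lambda$ and $\mathbb EJ(\tilde B)\lesssim\sqrt\eta$. For $\eta$ small enough,

$$\mathbb E\langle\tilde Bf_1,e_k\rangle^2\le\kappa_k\,\mathbb EJ(\tilde B)\le\kappa_k/4.$$

Since $\langle Bf_1,e_k\rangle=\kappa_k^{1/2}$, this implies $R\ge\kappa_k/4$. In either case $R\gtrsim\lambda$.

*Step 4: the subspace term.* Write $\rho=\rho(\lambda)$ and choose $\ell$ with $\kappa_\ell\asymp\rho$. Then

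$$\kappa_\ell^2\sigma_{\ell+1}\lesssim\rho^{2+\nu}\lesssim\tau_{2n+2}(\lambda).$$

Lemma S.4 and Proposition S.3 provide $B$ with $H\gtrsim\rho$ and $S^2\lesssim\rho+1/n$. By (13) and Steps 1 and 3, $\rho\lesssim R+\sqrt{\rho R}$. Hence $R\gtrsim\rho$, which completes the proof of Theorem 3.3. ∎

**Corollary 3.2.** For unit $\phi$, put $x=\langle\phi,K\phi\rangle$. Then $\delta(\phi)^2\le x$ and $\|\Sigma^{1/2}K\phi\|^2\ge cx^{2+\nu}$. So $D(\tau)\lesssim\tau^{1/(2+\nu)}$. Theorem 3.2(i) and (10) at $\lambda=0$ give

$$\mathcal M_n\lesssim n^{-\gamma}+\rho(0).$$

Corollary 3.1 gives $\mathcal M_n\gtrsim\rho(0)$. Theorem 3.2(iii) applies because $\Sigma\succeq cK^\nu$ implies $e_1\in\operatorname{ran}\Sigma^{1/2}$. This proves the first formula.

In (4), we have $\rho(\lambda)\asymp\rho(0)+(\lambda n^{-p})^{1/(2+\nu)}$. The decreasing term $n^{-1}\lambda^{-1/(2a)}$ meets $\lambda$ at height $n^{-\gamma}$. It meets $(\lambda n^{-p})^{1/(2+\nu)}$ at height $n^{-(p+2a)/(2+\nu+2a)}$. The smaller of the two crossing points lies in $[C_0n^{-2a},1]$ for large $n$, and it minimizes (4) up to a constant. This proves the second formula, and the thresholds follow by comparing exponents.

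Finally, let $\nu<\nu_1$ and $\lambda=n^{-\gamma}$. The first inequality in (10) gives $d=o(\lambda)$. The normal equations give

$$\hat B=KF/\lambda,\qquad F=\hat E-(\hat B-B)\hat T,$$

and $\|F\|_{\rm HS}^2=O_P(\lambda)$ by (8). Apply (12) with $A'=\hat B$, and use the second bound in (11), to obtain

$$|\tilde B-\hat B|_\lambda^2=O_P(d^2/\lambda+d)=o_P(\lambda).$$

The claim follows on $\Omega_1(\lambda)$. ∎
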